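# FEW-SHOT MIXTURE EDITS FORGET THEIR CARRIER: SHARP TIME SCALES AND ROUTE DEPENDENCE IN THE LATENT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SUDA-MoG adapts a generative model by recalibrating the means of a Gaussian mixture on a small latent block. It edits an image, called the carrier, by applying the responsibility-weighted mean shift. We ask what remains of the carrier when such edits are chained. Executed in small steps, every edit reproduces the calibrated law exactly, so distributional metrics register no harm. Nevertheless, repeatedly recalibrating one concept from $n$ fresh examples erases the carrier. On a block of dimension at least two, this takes order $n^2$ rounds with three or more components and order $n^3$ rounds with two. With one coordinate or one component it never happens. We also determine, for all weights and covariances, which maps a closed chain of edits can approximate. Apart from those two rigid cases and one symmetric case, arbitrarily small excursions of the means approximate every law-preserving map.

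## 1 INTRODUCTION

An image edit should produce the target distribution while keeping each output tied to its input. The SUDA-MoG framework (Anonymous, 2027) analyzes the first requirement. It fits Mixture-of-Gaussians (MoG) laws to frozen latent factors, recalibrates the active means from a few support images, and bounds the Wasserstein error of the output law. Each carrier moves by an average of the component shifts, weighted by its responsibilities.

Edits are often applied in sequence. A user supplies new examples, adds an attribute, or returns to an earlier concept. The final law depends only on the final means, but an individual image may depend on the whole history. Our question is:

*If every edit in a chain produces exactly the right law, how much of the original image survives?*

The answer is governed by the active dimension $d$ and the number of components $J$ (Table 1). We call a mixture a *twin* mixture if it has exactly two components, with equal weights and equal covariances.

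| Active block | Rounds of $n$-shot recalibration until the carrier is forgotten | Maps approximated by closed chains |
|---|---|---|
| $d=1$ or $J=1$ | Never | The identity only |
| $d\ge2$, twins | Order $n^3$ | All centrally symmetric law-preserving maps |
| $d\ge2$, $J=2$, not twins | Order $n^3$ | All law-preserving maps |
| $d\ge2$, $J\ge3$ | Order $n^2$ | All law-preserving maps |

Table 1: **Summary of results.** The time scales hold under Assumption 5.1.

The quantitative editing experiments of Anonymous (2027) use active blocks with $d=1$ or with $J=1$. These are exactly the cases in which the effect is absent.

We make three contributions.

- **A formula for route dependence.** Two small edits fail to commute by an explicit vector field, determined by the pairwise overlaps of the components.
- **Sharp forgetting times.** We prove matching upper and lower time scales. Two components need an extra factor of $n$ because their single overlap function is nearly conserved.
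- **A classification of reachable edits.** We identify the closure of the maps produced by closed chains, for every finite Gaussian mixture and every bound on how far the means may move.

## 2 RELATED WORK

**Responsibility-weighted adaptation.** The mean update is the adaptation rule of Reynolds et al. (2000). Posterior-weighted maps appear in voice conversion (Stylianou et al., 1998) and mixture transport (Delon & Desolneux, 2020). Their infinitesimal form is a flow-matching velocity (Lipman et al., 2023). Anonymous (2027) and Obzherin & Khrulkov (2026) compute the covariance lost in one finite step. The effect studied here remains after that discretization error is removed. Téllez et al. (2026) observe path dependence in multi-parameter flow matching and regularize against it.

**Holonomy of transport.** The rearrangement of particles caused by a closed curve of laws is called its holonomy. For optimal transport between Gaussians, it is a rotation group (Abdelgalil & Georgiou, 2024). When arbitrary smooth densities on a compact manifold are allowed, it is the identity component of the volume-preserving diffeomorphisms (Abdelgalil & Georgiou, 2026a;b). Agrachev & Kazandjian (2026) study related approximate controllability. We treat a different transport rule and obtain an $L^2$ classification using only small motions of finitely many means. We know of no earlier forgetting time for statistically generated routes.

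**Borrowed tools.** We adapt three classical ideas to the classification: curvature generates holonomy (Ambrose & Singer, 1953), small loops suffice for analytic connections (Kobayashi & Nomizu, 1963), and Jordan's argument that a primitive permutation group containing a transposition is symmetric. The time-scale proof follows the pattern of Dirichlet-form convergence (Mosco, 1994). The slow invariant resembles those of stochastic averaging (Freidlin & Wentzell, 2012).

## 3 PRELIMINARIES

### 3.1 Mixture Laws and Mean Calibration

Shared coordinates are never edited, so we work on the active block $\mathbb R^d$. Fix positive weights $w_j$ summing to one and covariances $\Sigma_j\succ0$. For $\mu=(\mu_1,\dots,\mu_J)$, write

$$\varphi_j^\mu=w_j\,\mathcal N(\cdot\,;\mu_j,\Sigma_j),\qquad p_\mu=\sum_j\varphi_j^\mu,\qquad r_j^\mu=\varphi_j^\mu/p_\mu .$$

Given source means $\mu^S$, source responsibilities $r_j^S$, supports $Z_1,\dots,Z_n$, and $\tau>0$, the calibrated means and their population values are

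$$\widehat\mu_j=\frac{\tau\mu_j^S+\sum_i r_j^S(Z_i)Z_i}{\tau+\sum_i r_j^S(Z_i)},\qquad \mu_j^\circ=\frac{\mathbb E[r_j^S(Z)Z]}{\mathbb E[r_j^S(Z)]}. \tag{1}$$

### 3.2 The Soft Shift

For $\delta\in(\mathbb R^d)^J$, put $v_\delta^\mu=\sum_j r_j^\mu\delta_j$. The carrier edit of Anonymous (2027, Appendix F.3) from $\mu$ to $\nu$ is the *soft shift*

$$x\longmapsto x+v^\mu_{\nu-\mu}(x). \tag{2}$$

## 4 CHAINS OF EDITS

### 4.1 Routes and Their Edits

**Definition 4.1 (Route).** A route is a polygonal path $\gamma$ in $(\mathbb R^d)^J$, and a loop is a closed route. The edit $T_\gamma$ is the end-time flow map of

$$\dot x=v^{\gamma(s)}_{\dot\gamma(s)}(x). \tag{3}$$

We write $T_{\mu\to\nu}$ for the edit along a segment.

The velocity in Eq. (3) is bounded and analytic. Hence $T_\gamma$ is a diffeomorphism, jointly analytic in $x$ and the vertices of $\gamma$, and it moves no point farther than the length of $\gamma$. Concatenating routes composes their edits, and reversing a route inverts its edit. The identity $\partial_s p_\gamma+\operatorname{div}(p_\gamma v^\gamma_{\dot\gamma})=0$ shows that $T_\gamma$ carries the initial law exactly to the final law.

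Chaining soft shifts along a subdivision of $\gamma$ is Euler's method for Eq. (3). These chains converge to $T_\gamma$ pointwise, and in $L^2$ of the initial law because displacements are bounded.

If $J=1$, edits are translations. If $d=1$, they are increasing and therefore preserve quantiles. In both cases every loop gives the identity.

### 4.2 The Defect of a Small Loop

Define the derivative along an edit, the curvature, and the overlap functions by

$$D_\delta=\delta\cdot\nabla_\mu+v_\delta\cdot\nabla_x,\qquad R^\mu(\delta,\delta')=D_\delta v_{\delta'}-D_{\delta'}v_\delta,\qquad \psi_{ij}=\frac{\varphi_i\varphi_j}{p_\mu}.$$

Write $\nabla_{ab}\psi=(\partial_a\psi)e_b-(\partial_b\psi)e_a$. This field is divergence-free and tangent to the level sets of $\psi$.

Fix a base point $\mu$. Let $P_\alpha=T_{\mu\to\mu+\alpha}$, and let $\widetilde R_\alpha$ be the pullback of $R^{\mu+\alpha}$ by $P_\alpha$. Let $\Delta(\alpha,\beta)$ be the edit around the triangle $\mu\to\mu+\alpha\to\mu+\beta\to\mu$.

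**Lemma 4.2 (Overlap formula).** *If $\delta$ moves only $\mu_i$, by $e_a$, and $\delta'$ moves only $\mu_j$, by $e_b$, with $i\ne j$, then*

$$R^\mu(\delta,\delta')=p_\mu^{-1}\nabla_{ab}\psi_{ij}. \tag{4}$$

*Every curvature field is a linear combination of these. Locally uniformly in $x$,*

$$\Delta(\alpha,\beta)(x)=x+\tfrac12\widetilde R_{(\alpha+\beta)/3}(\alpha,\beta)(x)+O\big((|\alpha|+|\beta|)^4\big). \tag{5}$$

Appendix A gives the proof.

## 5 THEORETICAL ANALYSIS

### 5.1 Forgetting under Repeated Calibration

We keep the target concept fixed and recalibrate it in each round from $n$ fresh supports.

**Assumption 5.1 (Regular calibration).** For each $n$, the calibrations $\mu^1,\mu^2,\dots$ are i.i.d. As $n\to\infty$, the vector $\sqrt n(\mu^1-\mu^\circ)$ has bounded sixth moments and converges in law to a nondegenerate Gaussian. The means $\mu_1^\circ,\dots,\mu_J^\circ$ are not all equal.

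**Example 1 (The SUDA-MoG estimator).** Suppose the source components are distinct Gaussians and the target has a density with finite moments of all orders. Then Eq. (1) satisfies the moment and limit conditions (Appendix B.4).

Let $p=p_{\mu^\circ}$. Start from a carrier $X^0\sim p$, independent of the calibrations, and set $\mu^0=\mu^\circ$ and

$$X^k=T_{\mu^{k-1}\to\mu^k}(X^{k-1}).$$

Given the calibrations, $X^k$ has exactly the law $p_{\mu^k}$. Thus no distributional error accumulates.

**Theorem 5.2 (Sharp forgetting time).** *Let $d,J\ge2$ and suppose Assumption 5.1 holds. Put $q=3$ if $J=2$, and $q=2$ if $J\ge3$. Let $k=k_n$ and $n\to\infty$.*

*(a) If $k/n^q\to\infty$, then for every Borel set $S$ with $p(S)>0$,*

$$\big\|\operatorname{Law}(X^k\mid X^0\in S)-\operatorname{Law}(X^k)\big\|_{\mathrm{TV}}\longrightarrow0 .$$

*(b) If $k/n^2\to0$, then $X^k-X^0\to0$ in probability. If $J=2$ and $k/n^3\to0$, then $\psi_{12}(X^k)-\psi_{12}(X^0)\to0$ in probability, with the overlap evaluated at $\mu^\circ$.*

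The laws in (a) average over the discarded support sets. Part (a) says that the output reveals no fixed attribute of the original active coordinate. Part (b) shows that both exponents are sharp: when $k=o(n^q)$, membership in a half-space ($J\ge3$) or in a superlevel set of $\psi_{12}$ ($J=2$) is retained.

The exponents have a simple origin. Consecutive calibrations form a triangle with $\mu^\circ$ whose signed area has order $1/n$. By Eq. (5), the carrier takes a random step of that size, and $n^2$ such steps move it a distance of order one. For $J=2$, these steps follow the level sets of $\psi_{12}$. Crossing the level sets requires the next term, of size $n^{-3/2}$. Appendix B proves the theorem. Its main task is to rule out every other slow observable.

### 5.2 Edits Reachable by a Loop

Let $\mathcal H_\rho(\mu)$ be the group of edits of loops at $\mu$ that remain in the open ball of radius $\rho$ around $\mu$.

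**Theorem 5.3 (Classification of loop edits).** *For all weights, covariances, means $\mu$, and $\rho>0$, the closure of $\mathcal H_\rho(\mu)$ in $L^2(p_\mu;\mathbb R^d)$ is:*

1. *the identity alone, if $d=1$ or $J=1$;*
2. *the set of $p_\mu$-preserving maps commuting with $x\mapsto\mu_1+\mu_2-x$, for twins with $d\ge2$;*
3. *the set of all $p_\mu$-preserving measurable maps, in every other case.*

Appendix C gives the proof. It pulls the mixture into two distant groups and uses the Gaussian tail of one to stir the other. Analyticity then replaces the large loops by small ones.

In case 3, let $M$ be any map carrying $p_\mu$ to $p_\nu$. Applying the theorem to $T_{\mu\to\nu}^{-1}\circ M$ shows that $M$ is an $L^2$ limit of finite chains of soft shifts whose means stay within $\rho$ of the segment $[\mu,\nu]$. Staying close to the direct route therefore places no restriction on which output is paired with which input.

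The classification also shows that near-duplicate carriers separate, even when they receive identical edits.

**Corollary 5.4 (Joint forgetting).** *Let $d,J\ge2$, and let the calibrations be i.i.d. from a fixed law whose support has nonempty interior. Edit $N$ carriers, which have a joint density and are independent of the calibrations, along the same random route $\mu^\circ,\mu^1,\dots,\mu^k,\mu^\circ$. As $k\to\infty$, their joint law converges to $p^{\otimes N}$ in total variation.*

## 6 CONCLUSION

Responsibility-weighted editing is independent of the route exactly when the active block has one coordinate or one component. In all other cases, calibration noise alone erases the active part of the carrier while every intermediate law stays correct. Storing the original carrier and always editing from it avoids this accumulation.

**Limitations.** Theorem 5.2 and Corollary 5.4 concern the exact edit in Eq. (3). Using one soft shift per round adds a discretization error that we do not analyze. Theorem 5.2 is asymptotic in $n$ for a fixed mixture, and Theorem 5.3 gives no bound on route length. We report no image experiments.

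**Future work.** It remains to find how the forgetting time depends on component separation, and how it changes when weights and covariances are also calibrated.

## A PROOF OF THE OVERLAP FORMULA

For $\delta$ as in Lemma 4.2 and $j\ne i$,

$$p_\mu D_\delta r_j=r_j\partial_a\varphi_i+\varphi_i\partial_a r_j=\partial_a\psi_{ij}.$$

This gives Eq. (4). Since the responsibilities sum to one, $p_\mu D_\delta r_i=-\sum_{j\ne i}\partial_a\psi_{ij}$. Two motions of the same mean therefore have curvature $-p_\mu^{-1}\nabla_{ab}\sum_{j\ne i}\psi_{ij}$. Bilinearity covers all other pairs.

For Eq. (5), use the coordinate $y=P_\alpha^{-1}x$ when the means are $\mu+\alpha$. Equation (3) becomes $\dot y=\mathsf A_\alpha(\dot\alpha)(y)$, where $\mathsf A$ is a smooth one-form in $\alpha$ with values in vector fields. Radial motion leaves $y$ fixed, so $\mathsf A_{s\alpha}(\alpha)=0$ for all $s$. In particular $\mathsf A_0=0$.

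The curvature is the bracket $[D_\delta,D_{\delta'}]$, which does not depend on coordinates. Hence

$$\widetilde R_\alpha(\delta,\delta')=d\mathsf A_\alpha(\delta,\delta')+[\mathsf A_\alpha(\delta),\mathsf A_\alpha(\delta')]=d\mathsf A_\alpha(\delta,\delta')+O(|\alpha|^2). \tag{6}$$

Put $\epsilon=|\alpha|+|\beta|$. On the triangle, $\mathsf A$ and its $y$-derivative are $O(\epsilon)$, so $y$ moves by $O(\epsilon^2)$. Freezing $y$ in the integrand and applying Stokes' theorem gives

$$\Delta(\alpha,\beta)(y)-y=\iint_{s,t\ge0,\ s+t\le1}\widetilde R_{s\alpha+t\beta}(\alpha,\beta)(y)\,ds\,dt+O(\epsilon^4).$$

Evaluation at the centroid is exact for affine integrands, so it costs a further $O(\epsilon^4)$. □

## B FORGETTING-TIME ANALYSIS

The base point in this appendix is $\mu^\circ$.

### B.1 A Reversible Chain and the Lower Bound

Put $\epsilon=n^{-1/2}$. By Skorokhod's representation, we may write the calibrations as $\mu^k=\mu^\circ+\epsilon\xi_n(\omega_k)$. Here the $\omega_k$ are i.i.d. from a fixed probability space $(\Omega,\mathbb P)$, and $\xi_n$ converges almost surely to a nondegenerate Gaussian vector.

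Set $Y^k=T_{\mu^k\to\mu^\circ}X^k$. Then $Y^1=X^0$, $|X^k-Y^k|\le|\mu^k-\mu^\circ|$, and

$$Y^{k+1}=\Delta\big(\epsilon\xi_n(\omega_k),\epsilon\xi_n(\omega_{k+1})\big)Y^k .$$

Each $\Delta$ preserves $p$, and $\Delta(\beta,\alpha)=\Delta(\alpha,\beta)^{-1}$. Thus $(\omega_k,Y^k)$ is a stationary reversible chain with law $\mathbb P\otimes p$. Let $\mathcal K_n$ be its self-adjoint transition operator, and let

$$\mathcal E_n(h)=\langle h,(I-\mathcal K_n)h\rangle=\tfrac12\,\mathbb E\,|h(\omega_2,Y^2)-h(\omega_1,Y^1)|^2 .$$

*Proof of Theorem 5.2(b).* Since $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$, every $f\in L^2(p)$ satisfies

$$\mathbb E|f(Y^{k+1})-f(Y^1)|^2\le2k\,\mathcal E_n(f).$$

For $f\in C_c^\infty$, Eq. (5) gives $\|f\circ\Delta(\alpha,\beta)-f\|_\infty\le C(|\alpha|+|\beta|)^2$ for small $\alpha,\beta$. Boundedness of $f$ extends this to all $\alpha,\beta$. Therefore $\mathcal E_n(f)=O(n^{-2})$.

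For $J=2$, take $f=F(\psi_{12})$ with $F$ smooth and zero near $0$. This function has compact support, and every curvature field annihilates it. The exponent two improves to three, so the sixth-moment bound gives $\mathcal E_n(f)=O(n^{-3})$.

Apply these estimates to cutoffs of the coordinates and of $\psi_{12}$. Every $Y^k$ has law $p$, so the cutoffs can be removed in probability. Finally, $X^k-Y^k\to0$ in probability. □

### B.2 Key Lemmas

Call $h\in L^\infty(\mathbb R^d)$ *invariant to order $q$* if, for every $\chi\in C_c^\infty$, the function

$$(\alpha,\beta)\longmapsto\int h\,\big(\chi\circ\Delta(\alpha,\beta)-\chi\big)\,p \tag{7}$$

has vanishing Taylor coefficients at the origin through degree $q$.

**Lemma B.1 (Limits of slow observables).** *Suppose $|h_n|\le1$, $n^q\mathcal E_n(h_n)\to0$, and $h_n\to h$ weakly in $L^2(\mathbb P\otimes p)$. Then $h(\omega,\cdot)$ is invariant to order $q$ for almost every $\omega$.*

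*Proof.* Take independent $\omega_0,\omega_1,\omega_2$ and put $\alpha_i=\epsilon\xi_n(\omega_i)$. Define

$$H=\Delta(\alpha_2,\alpha_0)\circ\Delta(\alpha_1,\alpha_2)\circ\Delta(\alpha_0,\alpha_1),\qquad G(\alpha_0,\alpha_1,\alpha_2)=\chi\circ H-\chi .$$

When the starting point has law $p$, each of the three steps is distributed as a stationary step of the chain. The triangle inequality gives

$$\mathbb E\,\|h_n(\omega_0,H\,\cdot)-h_n(\omega_0,\cdot)\|_{L^2(p)}^2\le18\,\mathcal E_n(h_n)=o(\epsilon^{2q}).$$

Since $H$ preserves $p$,

$$\int h_n(\omega_0,\cdot)\,G\,p=\int\big[h_n(\omega_0,\cdot)-h_n(\omega_0,H\,\cdot)\big](\chi\circ H)\,p,$$

which is $o(\epsilon^q)$ in probability.

Expand $G$ in $(\alpha_1,\alpha_2)$ through degree $q$, keeping $\alpha_0$ fixed. The remainder contributes $O(\epsilon^{q+1})$ almost surely. For a multi-index $I$, let

$$c_{n,I}(\omega_0)=\frac1{I!}\int h_n(\omega_0,\cdot)\,\partial^IG(\alpha_0,0,0)\,p .$$

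We obtain, in probability,

$$\sum_{|I|\le q}\epsilon^{|I|-q}c_{n,I}(\omega_0)\,\big(\xi_n(\omega_1),\xi_n(\omega_2)\big)^I\longrightarrow0 .$$

Evaluate this sum at as many independent copies of $(\omega_1,\omega_2)$ as there are monomials, with the same $\omega_0$. The square matrix of monomial values converges almost surely. Its limit is almost surely invertible because the limiting Gaussian has a density. Hence every $c_{n,I}$ tends to zero in probability.

Since $\alpha_0\to0$, the same holds with $\partial^IG(0,0,0)$ in place of $\partial^IG(\alpha_0,0,0)$. These modified coefficients are bounded. Because $G(0,\alpha,\beta)=\chi\circ\Delta(\alpha,\beta)-\chi$, they converge weakly in $L^2(\mathbb P)$ to the Taylor coefficients of Eq. (7) for $h(\omega_0,\cdot)$. Those coefficients therefore vanish almost surely. A countable dense family of test functions finishes the proof. □

**Lemma B.2 (Differential constraints).** *In the sense of distributions, invariance to order two implies $d\psi_{ij}\wedge dh=0$ for all $i\ne j$. Invariance to order three also implies $d(D_\kappa\psi_{ij})\wedge dh=0$ for every $\kappa\in(\mathbb R^d)^J$.*

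*Proof.* Put $\Gamma_\kappa(\alpha,\beta)=\int h\,\widetilde R_\kappa(\alpha,\beta)\cdot\nabla\chi\,p$. By Eq. (5), the function in Eq. (7) equals $\frac12\Gamma_{(\alpha+\beta)/3}(\alpha,\beta)$ up to fourth-order terms. Invariance to order two gives $\Gamma_0=0$.

Let $B(\kappa,\alpha,\beta)$ be the derivative of $\Gamma(\alpha,\beta)$ at zero in direction $\kappa$. Invariance to order three gives $B(\alpha,\alpha,\beta)=0$. Since $B$ is antisymmetric in its last two arguments, it is alternating. Its cyclic sum is zero by Eq. (6) and $d\,d\mathsf A=0$. Thus $B=0$.

Now choose $\delta,\delta'$ as in Eq. (4), and write $h_\kappa=h\circ P_\kappa^{-1}$ and $\chi_\kappa=\chi\circ P_\kappa^{-1}$. A change of variables and integration by parts give

$$\Gamma_\kappa(\delta,\delta')=-\big\langle (d\psi_{ij}^{\mu^\circ+\kappa}\wedge dh_\kappa)_{ab},\ \chi_\kappa\big\rangle .$$

So $\Gamma_0=0$ says that this two-form vanishes at $\kappa=0$. Given that, $B=0$ says that its first derivative in $\kappa$ vanishes. The same is then true of its pullback $d(\psi_{ij}^{\mu^\circ+\kappa}\circ P_\kappa)\wedge dh$, whose derivative is $d(D_\kappa\psi_{ij})\wedge dh$. □

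**Lemma B.3 (No further invariants).** *Under the hypotheses of Theorem 5.2, a function invariant to order $q$ is almost everywhere constant.*

*Proof.* Let $\mathcal F$ be the set of smooth functions $f$ with $df\wedge dh=0$. By the chain rule, smooth functions of members of $\mathcal F$ belong to $\mathcal F$.

If $f\in\mathcal F$ is strictly convex and tends to infinity, then $h$ is almost everywhere a function of $f$. To see this, use $f$ and the direction from its minimizer as coordinates. All angular derivatives of $h$ vanish, and the sphere is connected because $d\ge2$.

**(i) Three or more components.** For distinct $i,j,l$,

$$\psi_{ii}=\psi_{ij}\psi_{il}/\psi_{jl},\qquad \varphi_i=\sum_{j'=1}^J\psi_{ij'}.$$

Lemma B.2 gives $-\log\varphi_i\in\mathcal F$ for every $i$. Thus $h$ is a function of each $\varphi_i$ separately, and is invariant under reflection through each $\mu_i^\circ$.

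Two of these centers differ, so $h$ has a nonzero period. The image of a period under a linear isometry of the form $\Sigma_1^{-1}$ is again a period. These images fill an ellipsoid, which generates $\mathbb R^d$ additively. Hence $h$ is constant.

**(ii) Two components.** Put $u_j=1/\varphi_j$. The function $u=u_1+u_2=1/\psi_{12}$ is strictly convex, tends to infinity, and lies in $\mathcal F$. So $h=F(u)$ for some $F$.

Let $\kappa$ move $\mu_2$ by $e_a$. Since $r_2=u_1/u$ and $r_1=u_2/u$,

$$2u\,D_\kappa u=2u\,(r_2\partial_au_1-r_1\partial_au_2)=\partial_a(u_1^2-u_2^2).$$

By Lemma B.2, every coordinate of

$$W=\nabla(u_1^2-u_2^2)=2u_1^2\,\Sigma_1^{-1}(x-\mu_1^\circ)-2u_2^2\,\Sigma_2^{-1}(x-\mu_2^\circ) \tag{8}$$

belongs to $\mathcal F$.

Suppose $F$ is not constant, and choose $c>\min u$ in the support of its distributional derivative. The product of $F'(u)$ with each angular derivative of $W$ is zero. Therefore $W$ equals a constant vector $b$ on the closed convex surface $\{u=c\}$. On that surface,

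$$u_1+u_2=c,\qquad c(u_1-u_2)=b\cdot x+\text{const}. \tag{9}$$

If $b=0$, the surface is a level ellipsoid of both components. This forces $\mu_1^\circ=\mu_2^\circ$, contrary to assumption.

If $b\ne0$, fix a nonzero $y\perp b$ and consider chords of the surface parallel to $y$. By Eq. (9), $u_1$ and $u_2$ take the same values at both ends of a chord. Subtracting Eq. (8) at the two ends gives $u_1^2\,\Sigma_1^{-1}y=u_2^2\,\Sigma_2^{-1}y$. Thus $u_1/u_2$ has the same value for all these chords. But the chords realize an interval of values of $b\cdot x$, and Eq. (9) makes $u_1/u_2$ strictly increasing in $b\cdot x$. This is a contradiction. □

### B.3 Main Result: The Upper Bound

*Proof of Theorem 5.2(a).* Let $f=\mathbf 1_S-p(S)$ and $h_n=\big(\frac{I+\mathcal K_n}2\big)^kf$. Then $|h_n|\le1$, and the spectral theorem gives

$$\mathcal E_n(h_n)\le\max_{0\le t\le1}2t^{2k}(1-t)\le1/k=o(n^{-q}).$$

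By Lemmas B.1 and B.3, every weak subsequential limit of $h_n$ depends only on $\omega$. Since $f$ depends only on $x$ and has mean zero, $\langle f,h_n\rangle\to0$.

Also $\mathcal E_n(f)\to0$. This follows from Appendix B.1 by approximating $f$ in $L^2(p)$, because $\mathcal E_n\le2\|\cdot\|^2$.

We have $\lambda^{2k}\le(\frac{1+\lambda}2)^k$ on $[0,1]$, and $\lambda^{2k}\le1-\lambda$ on $[-1,0]$. Consequently

$$\|\mathcal K_n^kf\|^2\le\langle f,h_n\rangle+\mathcal E_n(f)\longrightarrow0 .$$

Given $X^0\in S$, the pair $(\omega_{k+1},Y^{k+1})$ has density $1+\mathcal K_n^kf/p(S)$ with respect to its unconditional law. The carrier $X^{k+1}$ is a function of this pair. Replacing $k$ by $k-1$ proves the claim. □

### B.4 Verification of Example 1

Write $N_j=\sum_i r_j^S(Z_i)$ and $a_j=\mathbb E\,r_j^S(Z)>0$. Then

$$\widehat\mu_j-\mu_j^\circ=\frac{\tau(\mu_j^S-\mu_j^\circ)+\sum_ir_j^S(Z_i)(Z_i-\mu_j^\circ)}{\tau+N_j}.$$

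The summands are centered, so the numerator has $2\ell$-th moment $O(n^\ell)$ for every integer $\ell\ge1$. The event $N_j<na_j/2$ has exponentially small probability, and the denominator is always at least $\tau$. Cauchy–Schwarz on that event gives the sixth-moment bound.

The central limit theorem and Slutsky's lemma give a Gaussian limit. If it were degenerate, then $\sum_j b_j\cdot(x-\mu_j^\circ)\,\varphi_j^{\mu^S}(x)$ would vanish on a set of positive measure for some $b\ne0$. By analyticity it would vanish identically. This is impossible, because distinct Gaussian densities are linearly independent over polynomials, as one sees by comparing their decay along a generic ray.

## C CLASSIFICATION OF LOOP EDITS

Case 1 of Theorem 5.3 was proved in Section 4.1, so assume $d,J\ge2$. Limits of loop edits preserve $p_\mu$. For twins, $r_1(\mu_1+\mu_2-x)=r_2(x)$, so the moving reflection takes solutions of Eq. (3) to solutions. It remains to prove the density statements.

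### C.1 Tools and Reductions

For a finite measure with a density, let $\operatorname{Aut}$ denote its group of invertible measure-preserving maps, modulo null sets. With convergence in measure this is a topological group, and its topology is preserved by measure isomorphisms. For maps preserving a Gaussian mixture, convergence in measure is equivalent to $L^2$ convergence. We use two published results.

**Fact 1 (Brenier & Gangbo, 2003).** For $d\ge2$, the flow maps of smooth, time-dependent, divergence-free fields compactly supported in $(0,1)^d$ are $L^2$-dense among all Lebesgue-preserving maps of the cube.

For a Gaussian mixture $f$, let $\mathfrak X_f$ be the set of smooth compactly supported fields $Y$ with $\operatorname{div}(fY)=0$. Transfer Fact 1 by the smooth Knothe–Rosenblatt map, and approximate the fields by ones that are piecewise constant in time. It follows that compositions of the time-one maps $\exp Y$, $Y\in\mathfrak X_f$, are dense among $f$-preserving maps.

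**Fact 2 (Fathi, 1978).** The group $\operatorname{Aut}$ of a nonatomic standard probability space is simple. In particular, it is generated by involutions.

Consider families $\gamma_t$ of loops at $\mu$ within radius $\rho$, with vertices smooth in $t$ and $T_{\gamma_0}=\mathrm{id}$. Let $\mathcal V_\rho(\mu)$ be the locally uniform closure of the fields $\partial_tT_{\gamma_t}|_{t=0}$. Concatenating loops and rescaling $t$ show that it is a vector space.

The space $\mathcal V_\infty(\mu)$ contains the pullback of every curvature field along every route from $\mu$. To obtain it, follow the route, traverse the triangle $\Delta(t\delta,s\delta')$, and return. Then differentiate at $t=0$, divide by $s/2$, and let $s\to0$.

**Lemma C.1 (Following a field).** *Let $Y_\lambda$, $0\le\lambda\le1$, be a smooth time-dependent field. Let $K'$ be a compact neighborhood of its trajectories from a compact set $K$. Suppose each $Y_\lambda$ is within $\eta$ on $K'$ of a member of $\mathcal V_\rho(\mu)$. For small $\eta$, some element of $\mathcal H_\rho(\mu)$ is within $C\eta$ of the time-one map on $K$. The constant $C$ and the threshold for $\eta$ depend only on $Y,K,K'$.*

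*Proof.* Divide $[0,1]$ into finitely many intervals, on each of which a single field $Z=\partial_tT_{\gamma_t}|_{t=0}$ is within $2\eta$ of $Y_\lambda$. On each interval, iterate $T_{\gamma_t}=\mathrm{id}+tZ+O(t^2)$ with $t$ small. This is Euler's method for $Y$ with an additional error of at most $3\eta t$ per step. The discrete Gronwall inequality applies with the Lipschitz constant of $Y$. □

**Lemma C.2 (Small loops suffice).** *For every $\rho>0$, each element of $\mathcal H_\infty(\mu)$ is a locally uniform limit of elements of $\mathcal H_\rho(\mu)$.*

*Proof.* Given a loop $\gamma$, let $H_\lambda$ be the edit of $\mu+\lambda(\gamma-\mu)$, and put $Y_\lambda=\partial_t(H_{\lambda+t}\circ H_\lambda^{-1})|_{t=0}$. This field is jointly analytic in $(\lambda,x)$, and it lies in $\mathcal V_\rho(\mu)$ for small $|\lambda|$.

If a compactly supported vector measure $\zeta$ annihilates $\mathcal V_\rho(\mu)$, the analytic function $\lambda\mapsto\int Y_\lambda\cdot d\zeta$ vanishes near zero, and hence everywhere. By Hahn–Banach, every $Y_\lambda$ lies in $\mathcal V_\rho(\mu)$. The time-one map of this field is $H_1=T_\gamma$, so Lemma C.1 applies. □

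We may now take $\rho=\infty$. After conjugating by an edit, we may also take $\mu=0$.

Split the components into two nonempty groups. Keep the means of the first at $0$, and give the second a common mean $m$. The density becomes

$$p_m(x)=f(x)+g(x-m),$$

where $f$ and $g$ are even. If the covariances are not all equal, choose the split so that no covariance occurs in both groups. Otherwise, let the first group be one lightest component. In this *proportional case*, $f=w\phi$ and $g=w'\phi$ for one Gaussian $\phi$, and $w<w'$ except for twins.

Equation (3) becomes $\dot x=g(x-m)\,\dot m/p_m(x)$. In the coordinate $z=m-x$, it is the same equation with $f$ and $g$ exchanged. The computation of Appendix A gives the curvature

$$-p_m^{-1}\nabla_{ab}\psi_m,\qquad \psi_m=f\,g(\cdot-m)/p_m .$$

### C.2 Stirring One Group from a Distance

Call a unit vector $e$ *generic* if the numbers $e^\top\Sigma_j^{-1}e$ differ for distinct covariances. Generic vectors are dense in the sphere. Let $a_f$ and $a_g$ be the smallest of these numbers within the two groups.

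**Lemma C.3 (Far-field approximation).** *Let $e$ be generic, $Y\in\mathfrak X_f$, $K$ a closed ball, and $\eta>0$. There are arbitrarily large $L$ and fields $Z\in\mathcal V_\infty$, based at $m=Le$, with $|Z-Y|\le\eta$ for $x\in K$. Written in the coordinate $z$, the same field is within $\eta$, for $z\in K$, of*

- *zero, if $a_g<a_f$;*
- *$(w/w')^2\,Y$, in the proportional case.*

*Proof.* Let $\Lambda$ be the precision matrix attaining $a_g$, and let $c\,e^{-x^\top\Lambda x/2}$ be the corresponding part of $g$. Choose $\theta\in(0,\frac12)$ so that the strict order among the distinct quadratic forms at $e$ persists on the closed ball $B(e,\theta)$.

Call a quantity *negligible* if it and its $x$-derivatives are $O(e^{-c_0L^2})$ for some $c_0>0$, uniformly for $x$ in compact sets and $m\in B(Le,\theta L)$. Multiplication by $e^{O(L)}$ preserves this property.

**(i) Available fields.** The velocity in $x$ is negligible, so the straight edit from $Le$ to $m$ differs negligibly from the identity. Put

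$$E_m(x)=\exp\big(-\tfrac12x^\top\Lambda x+x^\top\Lambda m\big).$$

Both $p_m-f$ and $c^{-1}e^{m^\top\Lambda m/2}\psi_m-E_m$ are negligible. Pull the curvature at $m$ back to $Le$ and multiply it by $-c^{-1}e^{m^\top\Lambda m/2}$. The result is a field of $\mathcal V_\infty$ satisfying

$$Z_m^{ab}=f^{-1}\nabla_{ab}E_m+\text{negligible}. \tag{10}$$

The same estimates apply in $z$, with the groups exchanged but the multiplier unchanged. If $a_g<a_f$, they show that $Z_m^{ab}$ is negligible there. In the proportional case they show that it equals $(w/w')^2f^{-1}\nabla_{ab}E_m$ up to a negligible term.

**(ii) Reduction to scalar approximation.** By the Poincaré lemma, $fY=\sum_{a<b}\nabla_{ab}\Psi_{ab}$ for smooth functions $\Psi_{ab}$. In view of Eq. (10), it suffices to approximate a smooth function in $C^1(K)$ by combinations of $E_m$, with $m\in B(Le,\theta L)$ and absolute coefficients summing to $e^{O(L)}$.

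Finite combinations of $E_\nu$, $\nu\in\mathbb R^d$, are dense in $C^1(K)$, because differentiation in $\nu$ produces every polynomial multiple of $E_0$. Fix such a combination. We will move its indices into $B(Le,\theta L)$.

**(iii) Moving the indices.** Put $y=e^{\sigma x^\top\Lambda e}$, where $\sigma>0$ is so small that $|1-y|^{\theta/2}\le\frac18$ on a complex neighborhood of $K$. Truncate the expansion of $1=(y+(1-y))^N$ to obtain

$$S_N=\sum_{0\le i\le\theta N/2}\binom Ni y^{N-i}(1-y)^i .$$

On that neighborhood $|y|\le2$, so $|1-S_N|\le2^N2^N8^{-N}$. Cauchy's estimate gives $S_N\to1$ in $C^1(K)$.

The polynomial $S_N$ involves only powers $y^\ell$ with $(1-\theta/2)N\le\ell\le N$, and its absolute coefficients sum to at most $3^N$. Take $L=\sigma N$. Since $E_\nu\,y^\ell=E_{\nu+\ell\sigma e}$, multiplying the fixed combination by $S_N$ gives the required approximation for large $N$. □

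### C.3 Returning to the Base Point

Let $T_L$ be the straight edit from $m=0$ to $m=Le$. It preserves each line parallel to $e$. On such a line, let $F$ and $G$ be the cumulative integrals of $f$ and $g$. The quantity $F(t)+G(t-L)$ is constant along trajectories, so $T_L$ sends $t$ to the solution $t'$ of

$$F(t')+G(t'-L)=F(t)+G(t). \tag{11}$$

Let $U_e$ be the set where $F(t)+G(t)<F(\infty)$. Equivalently,

$$U_e=\Big\{x:\int_{-\infty}^0g(x+se)\,ds<\int_0^\infty f(x+se)\,ds\Big\}.$$

Define $V_e$ by the reverse inequality. The two sets meet each line parallel to $e$ in complementary open half-lines. They depend continuously on $e$ in measure.

By Eq. (11), $T_Lx$ converges on $U_e$, and $Le-T_Lx$ converges on $V_e$. The limits are measure-preserving homeomorphisms

$$(U_e,p_0)\to(\mathbb R^d,f),\qquad (V_e,p_0)\to(\mathbb R^d,g).$$

Solving Eq. (11) for $t$ shows that the inverse maps converge locally uniformly. We use these homeomorphisms as identifications.

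Apply Lemmas C.3 and C.1 at $m=Le$, on growing balls and with $\eta\to0$. The constants in Lemma C.1 do not depend on $L$, because the target fields are fixed in the coordinates $x$ and $z$. Conjugating by $T_L$ gives the following statement.

**(★)** *For generic $e$ and $Y\in\mathfrak X_f$, there are loop edits at $0$ converging pointwise on $U_e$ to $\exp Y$. On $V_e$, they converge to the identity if $a_g<a_f$, and to $\exp((w/w')^2Y)$ in the proportional case. The same holds with the groups exchanged.*

### C.4 Main Result: The Closure

*Proof of Theorem 5.3.* Let $\mathcal G$ be the closure of $\mathcal H_\infty(0)$ in $\operatorname{Aut}(p_0)$. It is connected, because loops can be contracted by scaling. Call a set $E$ *full* if $\mathcal G$ contains every automorphism supported in $E$.

**(i) The group is ergodic.** Suppose $B$ is an invariant set with $0<p_0(B)<1$. Invariance passes to the limits in (★), since all the maps involved preserve measure. By Fact 1, $\mathbf 1_B$ is constant on $U_e$ and on $V_e$.

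Thus $U_e\in\{B,B^c\}$ for generic $e$, and by continuity for all $e$. The sphere is connected, so $U_e=U_{-e}$ up to null sets. This is impossible, because these sets meet lines parallel to $e$ in half-lines of opposite orientation.

**(ii) Except for twins, there is a full set of positive measure.** If the covariances are not all equal, then $a_f\ne a_g$. By (★) and Fact 1, either $U_e$ or $V_e$ is full.

In the proportional case, put $s=(w/w')^2\in(0,1)$ and choose linear coordinates in which $\phi$ is standard. By (★), $\mathcal G$ contains $(\exp Y,\exp sY)$, acting on $U_e\sqcup V_e$. Take $Y$ to be a planar rotation field of period one, multiplied by a radial cutoff. As the cutoff grows, we obtain an element $(\mathrm{id},h_0)$, where $h_0$ is rotation by $2\pi s$.

The subgroup $\{h:(\mathrm{id},h)\in\mathcal G\}$ is therefore nontrivial. It is closed and normalized by every $\exp sY$, so it is normal by Fact 1. By Fact 2, $V_e$ is full.

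**(iii) A full set spreads.** Suppose $E,E'$ are full and $p_0(E\cap E')>0$. We claim that $E\cup E'$ is full. By Fact 2 it suffices to consider involutions. Each is a finite product of swaps between small sets, with each set contained in one of $E\setminus E'$, $E\cap E'$, and $E'\setminus E$. A swap not supported in $E$ or in $E'$ exchanges a subset of $E\setminus E'$ with a subset of $E'\setminus E$. Conjugate it by an automorphism of $E$ that carries the first set into $E\cap E'$. The result is supported in $E'$, which proves the claim.

Increasing unions of full sets are also full. Indeed, an involution of the union is the limit of its restrictions to the pairs contained in the successive sets.

Hence the set from (ii) lies in a largest full set $E^*$. For $h\in\mathcal G$, the set $hE^*$ is full and has the same measure, so it equals $E^*$ or is disjoint from it. The function $h\mapsto p_0(hE^*\cap E^*)$ is continuous and $\mathcal G$ is connected. Thus $E^*$ is invariant, and by (i) it is the whole space. So $\mathcal G=\operatorname{Aut}(p_0)$, and Fact 1 gives case 3.

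**(iv) Twins.** Here $U_e=\{x:e^\top\Sigma_1^{-1}x<0\}$ and $Le-T_L(-x)=T_Lx$. By (★) and Fact 1, $\mathcal G$ contains every odd automorphism preserving $U_e$. Each automorphism $h$ of the quotient $\mathbb R^d/\{\pm1\}$ therefore has a lift $h_e\in\mathcal G$ preserving $U_e$.

Take nonparallel $e,e'$. Let $Q$ be the set of pairs $\{x,-x\}$ for which $U_e$ and $U_{e'}$ select different representatives. It has measure strictly between zero and one. The map $h_e^{-1}h_{e'}$ changes the sign of $x$ over $Q\,\triangle\,h^{-1}Q$ and fixes all other points.

This symmetric difference can have any sufficiently small measure. Conjugating by lifts and taking products gives the sign change over any measurable set. Lifts and sign changes generate all odd automorphisms.

Finally, an odd measure-preserving map is specified by a measure-preserving map of the quotient and a sign function. Approximate the quotient map by automorphisms using Fact 1, and keep the sign function. This proves case 2. □

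## D JOINT FORGETTING

*Proof of Corollary 5.4.* Let $\pi$ be the calibration law. As in Appendix B.1, the current calibration and the $N$ carriers returned to $\mu^\circ$ form a reversible chain with stationary law $\pi\otimes p^{\otimes N}$. Let $\mathcal K$ be its operator, and suppose $\mathcal Kh=sh$ with $s\in\{1,-1\}$ and $h\ne0$. Expanding the square shows that $h$ is multiplied by $s$ at each stationary step, almost surely.

For almost every $\nu$, it follows that

$$h(\nu,Hx_1,\dots,Hx_N)=s^{\ell+1}h(\nu,x_1,\dots,x_N),$$

where $H$ is the edit of the route $\mu^\circ,\nu,\nu_1,\dots,\nu_\ell,\nu,\mu^\circ$. This holds for almost all $\nu_1,\dots,\nu_\ell$, and by continuity in $L^2$ for all choices in the support of $\pi$. Taking $\ell=2$ and $\nu_1=\nu_2$ gives $H=\mathrm{id}$, so $s=1$.

Taking small loops at an interior point of the support shows that $h(\nu,\cdot)$ is invariant under a conjugate of $\mathcal H_\rho$. By Theorem 5.3, the closure of this group contains a mixing automorphism. For twins, use the Bernoulli shift on $\{\pm1\}^{\mathbb Z}$, under an isomorphism that sends the global sign change to the reflection.

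The diagonal action of a mixing map is ergodic, so $h(\nu,\cdot)$ is constant. Since the calibrations are independent, $\mathcal Kh=h$ then makes $h$ constant.

The spectral theorem now gives $\mathcal K^kh\to\int h$ for every $h\in L^2$, and by density in $L^1$ for every $h\in L^1$. Apply this to the initial density of the chain. □
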